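# Minimal-World Query Answering with Inverse and Persistent Roles Is Ackermann-Complete or Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal-world semantics evaluates queries with negation in the minimal canonical model of a knowledge base. Borgwardt, Forkel, and Kovtunova proved it tractable in data complexity for rooted queries over a temporal extension of $\mathcal{ELH}_\bot$, and asked whether temporal roles can be added. In the atemporal case, the semantics has since been extended to inverse roles. We determine the cost of combining these two extensions, for roles that persist into the future, the past, or both.

If the TBox can only say that names are rigid, query answering is Ackermann-complete, and P-complete in data complexity. Any other nontrivial diamond operator of their logic makes it undecidable. This holds for a fixed TBox with one role name and the fixed query $\exists x.\,H(x)\land\neg J(x)$, although certain answers to this query and to all conjunctive queries remain decidable. If role chains and convex diamonds on roles replace inverse roles, undecidability holds for a fixed rooted query.

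## 1 Introduction

Ontology-mediated queries often refer to missing information. A clinical trial may, for instance, ask for a tumor that has *not* been treated before. The *minimal-world semantics* of Borgwardt and Forkel (2019) evaluates such a query in a canonical model without redundant anonymous objects. Conjunctive queries (CQs) keep their certain answers, and negation applies also to objects that the data does not name.

Borgwardt et al. (2021) combine this semantics with time. They extend $\mathcal{ELH}_\bot$ by *diamond operators* on the left-hand side of concept inclusions, which can declare a concept to be rigid, expanding, or convex. They show that rooted metric temporal queries with negation have combined first-order rewritings and polynomial data complexity. They leave open the extension to *temporal roles*, which are needed to say that a diagnosis stays on a patient's record. In another direction, Oudshoorn et al. (2025) construct minimal canonical models and rewritings for atemporal Horn logics with *inverse roles*.

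These results suggest that minimal-world negation is available wherever CQs can be answered in a Horn description logic. We show that this fails once time is involved. We add inverse roles and one *persistence* operator on roles, namely "at some past time", "at some future time", or "at some time". The same operator, and any chosen set of further diamonds, may be applied to concepts. We classify all the resulting logics.

- If the only nontrivial diamond is "at some time", then every consistent knowledge base has a minimal canonical model. Answering metric temporal queries with negation is Ackermann-complete, and P-complete in data complexity (Theorem 16).
- In every other case, the problem is undecidable for a fixed TBox and the non-rooted query $\exists x.\,H(x)\land\neg J(x)$ (Theorem 10). Hence no combined rewriting over a computable finite structure exists.
- In all these logics, certain answers to CQs and to this query are decidable, and in ExpTime without metric diamonds (Lemma 3). Here, closing the world makes negation harder.

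We also obtain undecidability for a fixed *rooted* query without inverse roles, using role chains and convex diamonds on roles (Theorem 11).

The lower bounds rest on one observation. Along a persistent role, an anonymous object can inherit sets of time points from its parent and add the time of its own creation. A branch of the canonical model thus computes with unbounded sets, and a single negated atom verifies all emptiness tests of the computation.

## 2 Preliminaries

**Diamond Operators.** The diamonds of Borgwardt et al. (2021) act on sets $M\subseteq\mathbb Z$ as follows, where $n\ge1$:

$$
\begin{aligned}
\Diamond^-M&=\{t\mid \exists s\in M: s\le t\}, & \Diamond^+M&=\{t\mid \exists s\in M: s\ge t\},\\
\Diamond^\pm M&=\Diamond^-M\cup\Diamond^+M, & \Diamond^cM&=\Diamond^-M\cap\Diamond^+M,
\end{aligned}
$$

$$\Diamond^c_nM=\{t\mid\exists s,s'\in M: s\le t\le s',\ s'-s<n\}.$$

The operators $\Diamond^c_1$ and $\Diamond^c_2$ are the identity. We call them *trivial* and disregard them.

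**The Logics $\mathcal L(\blacklozenge,D)$.** Let $D$ be a set of nontrivial diamonds and $\blacklozenge\in D\cap\{\Diamond^-,\Diamond^+,\Diamond^\pm\}$. A *role* $\rho$ is a role name $r$ or its inverse $r^-$. A TBox of $\mathcal L(\blacklozenge,D)$ is a finite set of inclusions

$$A\sqcap A'\sqsubseteq B,\quad \exists\rho.A\sqsubseteq B,\quad A\sqsubseteq\exists\rho.B,\quad \Diamond A\sqsubseteq B,\quad \rho\sqsubseteq\rho',\quad \blacklozenge\rho\sqsubseteq\rho',$$

where $\Diamond\in D$ and $A,A',B$ are concept names, $\top$, or $\bot$. Nested left-hand sides are abbreviations, expanded using fresh names. An ABox $\mathcal A$ is a nonempty finite set of assertions $A(a,i)$ and $r(a,b,i)$ with $i\in\mathbb Z$. Its time stamps form the set $\mathrm{tem}(\mathcal A)$. A *knowledge base (KB)* is a pair $\mathcal K=(\mathcal T,\mathcal A)$.

An interpretation is a sequence $(\mathcal I_i)_{i\in\mathbb Z}$ of ordinary interpretations, called *snapshots*, over a common domain that contains the individuals of $\mathcal A$. A diamond is applied to the set of times at which an element belongs to a concept, or a pair to a role. Inclusions must hold at all times. A *homomorphism* is a map between domains that fixes the individuals and preserves all concept and role names in each snapshot.

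**Queries.** An *NCQ* is a CQ that may contain negated atoms, provided that the terms of each negated atom occur together in a positive atom. It is *rooted* if every variable is connected by role atoms to an answer variable or an individual. *MTNCQs* are built from NCQs with Boolean connectives and the operators $\mathcal U_I,\mathcal S_I$, for intervals $I$ over $\mathbb N$. NCQs are evaluated in single snapshots. The formula $\phi\,\mathcal U_I\psi$ holds at $i$ if, for some $k\in I$, $\psi$ holds at $i+k$ and $\phi$ holds at $i,\dots,i+k-1$. The operator $\mathcal S_I$ is its mirror image. Answers consist of a tuple of individuals and a time $i\in\mathrm{tem}(\mathcal A)$. We fix the query

$$q_0:=\exists x.\,H(x)\land\neg J(x).$$

**Complexity.** The class *Ackermann* consists of the problems solvable in time $F_\omega(p(n))$, where $F_\omega$ is the Ackermann function and $p$ is primitive recursive. Hardness refers to primitive recursive reductions. The class does not change if an elementary function is applied to the time bound (Schmitz 2016).

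## 3 Minimal-World Semantics with Temporal Roles

The temporal model of Borgwardt et al. (2021) reuses anonymous objects at different times. With temporal roles, this would identify witnesses that need not be equal. We therefore take as our definition the two properties that they establish for their atemporal model.

**Definition 1.** A model of $\mathcal K$ is *canonical* if it has a homomorphism into every model of $\mathcal K$. It is a *minimal canonical model* if, in addition, its only endomorphism is the identity. The *minimal-world answers* to a query are its answers in this model.

Suppose that $\mathfrak U$ is a minimal canonical model and $\mathfrak V$ is any canonical model whose endomorphisms are injective. Take homomorphisms $h:\mathfrak U\to\mathfrak V$ and $g:\mathfrak V\to\mathfrak U$. Then $gh$ is the identity, so $hg$ is idempotent and injective, and hence also the identity. Thus $\mathfrak U$ is unique up to isomorphism, even under this weaker notion of a core. Our lower bounds use only KBs that have a minimal canonical model. They do not depend on how other KBs are treated.

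**Example 2.** Consider the TBox

$$
\begin{aligned}
&\text{NewTumorPatient}\sqsubseteq\exists\text{diagnosedWith}.\text{Tumor}, &&\Diamond^-\text{diagnosedWith}\sqsubseteq\text{diagnosedWith},\\
&\exists\text{diagnosedWith}^-.\text{ChemoPatient}\sqsubseteq\text{Exposed}, &&\Diamond^-\text{Exposed}\sqsubseteq\text{Pretreated}.
\end{aligned}
$$

Let $p$ be a NewTumorPatient on days 0 and 200 and a ChemoPatient on day 30. The minimal canonical model has two anonymous tumors, each of which inherits the chemotherapy dates from its diagnosis onwards. Hence $p$ is an answer to $\exists y.\,\text{diagnosedWith}(x,y)\land\neg\text{Pretreated}(y)$ on days 0 and 200, but not on day 30. ∎

For certain answers, a finite timeline suffices.

**Lemma 3.** *In every $\mathcal L(\blacklozenge,D)$, certain answers to CQs and to $q_0$ are decidable. If no $\Diamond^c_n$ occurs in the TBox, they are decidable in ExpTime.*

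*Proof.* Let $Z=\mathrm{tem}(\mathcal A)$ if no $\Diamond_n^c$ occurs, and otherwise let $Z$ be the least interval containing $\mathrm{tem}(\mathcal A)$. Let $f:\mathbb Z\to Z$ be monotone and the identity on $Z$. In the second case, $f$ does not increase distances. In both cases, $f(\Diamond M)\subseteq\Diamond f(M)$ for all diamonds of the TBox.

Form an atemporal $\mathcal{ELHI}_\bot$ KB $\mathcal K_Z$ with a copy $X_t$ of each concept or role name $X$ for each $t\in Z$. It contains the translated assertions and a copy of each diamond-free inclusion for each $t$. For $s,s',t\in Z$, it also contains $A_s\sqcap A_{s'}\sqsubseteq B_t$ if $\Diamond A\sqsubseteq B\in\mathcal T$ and $t\in\Diamond\{s,s'\}$, and $\rho_s\sqsubseteq\rho'_t$ if $\blacklozenge\rho\sqsubseteq\rho'\in\mathcal T$ and $t\in\blacklozenge\{s\}$.

Every model of $\mathcal K$ restricts to a model of $\mathcal K_Z$. Conversely, a model of $\mathcal K_Z$ yields a model of $\mathcal K$ by interpreting $X$ at time $t$ as $X_{f(t)}$. Both translations preserve the snapshots in $Z$. CQ entailment and consistency in $\mathcal{ELHI}_\bot$ are in ExpTime (Eiter et al. 2008). Finally, $q_0$ is certain at $i$ iff $\mathcal K_Z\cup\{H_i\sqsubseteq J_i\}$ is inconsistent. ∎

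## 4 Lower Bounds for NCQs

Reversing time exchanges $\Diamond^-$ and $\Diamond^+$ and fixes the other diamonds. We can therefore assume $\blacklozenge\in\{\Diamond^\pm,\Diamond^-\}$. Put $\mathbb T=\mathbb Z$ in the first case and $\mathbb T=(-\infty,0]$ in the second. Then

$$0\in\blacklozenge M\quad\text{iff}\quad M\cap\mathbb T\ne\emptyset. \tag{1}$$

### 4.1 Computing with Sets of Time Points

**Definition 4 (Program).** A *program* has finitely many registers, instructions, and states, including an initial state $p_0$ and a final state. *Terms* are built by the rule

$$e::=\emptyset\mid N\mid X\mid e\cup e\mid e\cap e\mid\Diamond e,$$

where $X$ is a register and $\Diamond\in D$. If $\blacklozenge=\Diamond^-$, only $\Diamond^-$ is allowed. An instruction consists of a source state $p$, a target state $p'$, *positive tests* $e\ne\emptyset$, *negative tests* $e=\emptyset$, and an assignment $X:=e_X$ for each register.

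Registers hold subsets of $\mathbb T$. To execute an instruction, the program chooses a time $j\in\mathbb T$. The symbol $N$ evaluates to $\{j\}$, a register evaluates to its content intersected with $\blacklozenge\{j\}$, and results of diamonds are intersected with $\mathbb T$. All tests must succeed, and the assignments are then performed simultaneously. An *input* gives each register a finite initial content. It is *accepted* if the final state is reachable.

We omit assignments $X:=X$. For $\blacklozenge=\Diamond^\pm$, the intersection with $\blacklozenge\{j\}$ has no effect.

**Lemma 5.** *For each program $P$ one can compute an $\mathcal L(\blacklozenge,D)$ TBox $\mathcal T_P$ with one role name, and for each input $\nu$ an ABox $\mathcal A_\nu$ with one individual, such that $(\mathcal T_P,\mathcal A_\nu)$ has a minimal canonical model. This model satisfies $q_0$ at time $0$ iff $P$ accepts $\nu$.*

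*Proof.* We use the registers as concept names, together with names $S_p$ for states, $N_\delta$ for instructions, and $[e]$ for subterms. The name of the final state is $H$. The TBox contains $\blacklozenge r\sqsubseteq r$ and, for each instruction $\delta$, the inclusion $\top\sqsubseteq\exists r.N_\delta$. Terms are evaluated by

$$
\begin{gathered}
N_\delta\sqsubseteq[N],\qquad \exists r^-.X\sqsubseteq[X],\qquad \Diamond[e]\sqsubseteq[\Diamond e],\\
[e]\sqsubseteq[e\cup e'],\qquad[e']\sqsubseteq[e\cup e'],\qquad[e]\sqcap[e']\sqsubseteq[e\cap e'].
\end{gathered}\tag{2}
$$

For each instruction $\delta$ from $p$ to $p'$ with positive tests $e_1\neq\emptyset,\dots,e_k\neq\emptyset$, we add

$$\blacklozenge N_\delta\sqcap[e_X]\sqsubseteq X\quad\text{for each register }X,\tag{3}$$

$$\blacklozenge N_\delta\sqcap\exists r^-.S_p\sqcap\blacklozenge[e_1]\sqcap\dots\sqcap\blacklozenge[e_k]\sqsubseteq S_{p'},\tag{4}$$

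$$\blacklozenge N_\delta\sqcap\blacklozenge[e]\sqsubseteq J\quad\text{for each negative test }e=\emptyset,\qquad \exists r^-.J\sqsubseteq J.\tag{5}$$

The ABox consists of $S_{p_0}(a,0)$ and all $X(a,t)$ with $t\in\nu(X)$.

Let $\mathfrak U$ have as its domain all sequences $a(\delta_1,j_1)\cdots(\delta_m,j_m)$ with $m\ge0$, instructions $\delta_k$, and $j_k\in\mathbb Z$. The element $d(\delta,j)$ is an $r$-successor of $d$ at the times in $\blacklozenge\{j\}$ and satisfies $N_\delta$ at time $j$. There are no other facts about $r$ and the $N_\delta$. The remaining names receive the least interpretation that satisfies the ABox and (2)–(5). This is a model of the KB.

To map $\mathfrak U$ into another model, send $d(\delta,j)$ to a witness for $\exists r.N_\delta$ at time $j$ of the image of $d$. This preserves $r$ and the $N_\delta$, and hence every fact derived by (2)–(5). Moreover, $d(\delta,j)$ is the only $r$-successor of $d$ that satisfies $N_\delta$ at $j$. By induction on the depth, every endomorphism is the identity.

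Consider $d=a(\delta_1,j_1)\cdots(\delta_m,j_m)$. If some $j_k\notin\mathbb T$, then by (1) and (4), $d$ satisfies no $S_p$ at time 0. Otherwise, perform the assignments of $\delta_1,\dots,\delta_m$ at the times $j_1,\dots,j_m$, ignoring states and tests. By induction on $m$ and on terms, the times in $\mathbb T$ at which $d$ satisfies $[e]$ form the value of $e$ in step $m$, and those at which it satisfies $X$ form the content of $X$ after that step. For $\blacklozenge=\Diamond^-$, this uses two facts: $\Diamond^-M\cap\mathbb T$ depends only on $M\cap\mathbb T$, and all values lie in $\blacklozenge\{j_m\}$, so that the conjunct $\blacklozenge N_\delta$ in (3) only selects the instruction.

By (1) and (4), $d$ satisfies $S_p$ at time 0 iff the instructions lead from $p_0$ to $p$ and all their positive tests succeed. By (1) and (5), $d$ satisfies $J$ at time 0 iff one of their negative tests fails. The matches of $q_0$ are therefore exactly the accepting runs. ∎

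The model $\mathfrak U$ is also the Skolem chase of the KB, with time as an argument of the Skolem functions. Our lower bounds thus apply to that semantics as well.

**Lemma 6.** *Minimal-world answering of $q_0$ in $\mathcal L(\Diamond^\pm,\{\Diamond^\pm\})$ is Ackermann-hard, even for ABoxes with one assertion.*

*Proof.* Consider finite-state machines whose counters start at zero and can be incremented, decremented when positive, and reset to zero. Reachability of a given state is Ackermann-hard for these machines (Schnoebelen 2010). Represent each counter by finite registers $R\subseteq I$, with value $|I\setminus R|$. An increment tests $I\cap N=\emptyset$ and sets $I:=I\cup N$. A decrement tests $I\cap N\ne\emptyset$ and $R\cap N=\emptyset$ and sets $R:=R\cup N$. A reset empties both registers. This simulation is exact, and Lemma 5 applies with the empty input. ∎

### 4.2 Undecidability

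A *two-head automaton* (cf. Rosenberg 1966) is a finite automaton whose transitions are labeled by pairs $(h,\sigma)\in\{1,2\}\times\Sigma$. An accepting path *spells* $(x_1,x_2)$, where $x_h$ lists the letters of its transitions with head $h$. The automaton *accepts* a word $z$ if some accepting path spells $(z,z)$.

**Lemma 7.** *There is a fixed two-head automaton $\mathcal B$ for which it is undecidable, given $w\in\Sigma^+$, whether $\mathcal B$ accepts a word with suffix $w$.*

*Proof.* Apply the standard reduction to the modified Post correspondence problem (Sipser 2013, Section 5.2) to a universal Turing machine. Only the starting pair depends on the input, and an accepting computation gives a solution that uses this pair once. Cancel the common prefix of the starting pair and reverse all words. We obtain a fixed finite set $\Pi$ of pairs of words over an alphabet $\Sigma_0$ for which the following is undecidable: given $w_0$, are there $(u_1,v_1),\dots,(u_m,v_m)\in\Pi$ with $u_1\cdots u_m=v_1\cdots v_mw_0$?

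Add a letter $\sharp$. Let $\mathcal B$ spell exactly the pairs $(u,\ v_1\cdots v_m\sharp x)$, where $(u_1,v_1),\dots,(u_m,v_m)\in\Pi$, $x\in\Sigma_0^*$, and $u$ is $u_1\cdots u_m$ with one $\sharp$ inserted. A finite control clearly suffices for this. Then $\mathcal B$ accepts a word with suffix $\sharp w_0$ iff the equation has a solution. ∎

We say that a program *simulates* $\mathcal B$ if from $w$ one can compute an input that is accepted iff $\mathcal B$ accepts a word with suffix $w$. In both programs below, the input places $w$ on the time points $-|w|,\dots,-1$ and contains a register $O=\{0\}$. The program extends this word to the left and then reads it with two heads.

Non-metric diamonds cannot address the next letter directly. We therefore let a head search for the letter it expects, and detect skipped letters by comparing lengths.

**Lemma 8.** *If $\blacklozenge=\Diamond^-$, or if $\blacklozenge=\Diamond^\pm$ and $D$ contains $\Diamond^-$ or $\Diamond^c$, then some program simulates $\mathcal B$.*

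*Proof.* Write ${\uparrow}e$ for $\Diamond^-e$ if $\Diamond^-\in D$, and for $\Diamond^c(e\cup O)$ otherwise. In both cases,

$$\text{for }t<0:\qquad t\in{\uparrow}M\quad\text{iff}\quad s\le t\text{ for some }s\in M.\tag{6}$$

The time points that carry letters are called *cells*. They are colored alternately by 0 and 1, and in the input the leftmost cell has color 0. The register $L_{\sigma,c}$ holds the cells with letter $\sigma$ and color $c$. We abbreviate $L_c=\bigcup_\sigma L_{\sigma,c}$ and $L=L_0\cup L_1$. The register $F$ holds the leftmost cell, whose color is stored in the state. The registers $P_1,P_2,C_1,C_2$ are initially empty.

*Writing.* Any number of times, choose a letter $\sigma$, let $c$ be the color opposite to that of the leftmost cell, and execute

$$F\cap{\uparrow}N\ne\emptyset,\quad F\cap N=\emptyset;\qquad L_{\sigma,c}:=L_{\sigma,c}\cup N,\quad F:=N.$$

The tests succeed iff $j$ lies strictly to the left of all cells. All later instructions carry the test $F\cap N\ne\emptyset$, which forces $j$ to be the leftmost cell. For $\blacklozenge=\Diamond^-$, no register contains a point to the left of that cell, so the intersections with $\blacklozenge\{j\}$ never remove anything. This phase produces cells $t_1<\dots<t_\ell=-1$ that carry an arbitrary word $z$ with suffix $w$.

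*Reading.* For $h=1,2$, set $P_h:=L$ and $C_h:=L$, and store a color $c_h$ in the state, initially that of $t_1$. Then follow a path of $\mathcal B$. For a transition labeled $(h,\sigma)$, execute

$$P_h:={\uparrow}(P_h\cap L_{\sigma,c_h}),\qquad C_h:={\uparrow}(C_h\cap L_{c_h}),$$

and flip $c_h$. From an accepting state of $\mathcal B$, enter the final state if

$$P_h\cap L\ne\emptyset\quad\text{and}\quad C_h\cap L_{c_h}=\emptyset\qquad(h=1,2).\tag{7}$$

Suppose that head $h$ has read a word $x$ of length $k$. We show that its tests in (7) succeed iff $x=z$.

By (6), the cells in $P_h$ and in $C_h$ always form final segments of $t_1,\dots,t_\ell$. Since the colors alternate, the cells in $C_h$ are $t_k,\dots,t_\ell$ if $1\le k\le\ell$, and there are none if $k>\ell$. Hence the second test succeeds iff $k\ge\ell$.

If the first test succeeds, consider the least cell of $P_h$ after each of the $k$ steps. These cells carry the letters of $x$. They form a nondecreasing sequence, which is strictly increasing because their colors alternate. So $x$ is a subsequence of $z$, and $k\ge\ell$ gives $x=z$. Conversely, if $x=z$, these least cells are $t_1,\dots,t_\ell$, and both tests succeed. ∎

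**Lemma 9.** *If $\blacklozenge=\Diamond^\pm$ and $\Diamond^c_n\in D$ with $n\ge3$, then some program simulates $\mathcal B$.*

*Proof.* A *window at $t$* consists of registers $W_0,\dots,W_{n-2}$ with $W_k=\{t+k\}$. Consider the tests

$$W_0\cap\Diamond^c_n(N\cup W_{n-2})\ne\emptyset,\qquad W_0\cap N=\emptyset.$$

Since $t+n-2>t$, they succeed iff $j<t$ and $t+n-2-j<n$, that is, iff $j=t-1$. With the assignments $W_0:=N$ and $W_{k+1}:=W_k$, they move the window one step to the left. Moving it to the right is symmetric.

The input stores the positions of each letter $\sigma$ in a register $L_\sigma$ and provides a window at $-|w|$. The program repeatedly moves the window left and adds $W_0$ to some $L_\sigma$. It then copies the window to windows $W^1,W^2$ and follows a path of $\mathcal B$. For a transition labeled $(h,\sigma)$, it tests $W^h_0\cap L_\sigma\ne\emptyset$ and moves $W^h$ right. It accepts in an accepting state of $\mathcal B$ if $W_0^h\cap O\ne\emptyset$ for $h=1,2$. This happens iff both heads have read the whole word. ∎

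Up to time reversal, Lemmas 8 and 9 cover every $D\ne\{\Diamond^\pm\}$. Together with Lemmas 5 and 7, they give the main lower bound.

**Theorem 10.** *Let $D$ contain a nontrivial diamond other than $\Diamond^\pm$. There is a fixed $\mathcal L(\blacklozenge,D)$ TBox with one role name for which minimal-world answering of $q_0$ is undecidable. This holds already for ABoxes with one individual for which a minimal canonical model exists.*

### 4.3 Rooted Queries without Inverse Roles

Sets of time points can also be passed down by *role chains* $s\circ r\sqsubseteq s'$, interpreted in each snapshot. The registers then become roles that start at the named individual, which makes the query rooted. Roles cannot be intersected, but a convex diamond supplies the conjunction that we need.

**Theorem 11.** *There is a fixed inverse-free TBox, with inclusions of the forms $\top\sqsubseteq\exists r.\top$, $\ s\sqsubseteq s'$, $\ s\circ r\sqsubseteq s'$, $\ \Diamond^\pm s\sqsubseteq s'$, and $\Diamond^c_3s\sqsubseteq s'$, for which minimal-world answering of the rooted NCQ*

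$$q_1(x):=\exists y.\,H(x,y)\land K(x,y)\land\neg J(x,y)$$

*is undecidable. This holds on a family of KBs that have minimal canonical models and for which certain answers to CQs are decidable.*

*Proof.* Take the program of Lemma 9 for $n=3$. Its negative tests have the form $X\cap N=\emptyset$. Its only other intersections occur in positive tests $e\cap e'\ne\emptyset$. We replace each such test by storing $e,e'$ in fresh registers $Y,Y'$ and appending an instruction that tests $Y\cap N\ne\emptyset$ and $Y'\cap N\ne\emptyset$. Now every intersection has the form $X\cap N$.

Next we remove the positive tests. Add a register $K$, initially $\{0\}$. Replace each test $e\ne\emptyset$ by an assignment $G:=e$ to a fresh register, and append the following instructions, where $E$ is also fresh:

1. $K:=\Diamond^\pm K$ and $G:=\Diamond^\pm G$;
2. $K:=K\cap N$ and $E:=N$;
3. $K:=\Diamond^c_3(K\cup(G\cap N))$ and $E:=E\cup N$;
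4. test $E\cap N=\emptyset$, and set $K:=K\cap N$.

If $K$ and $G$ are both nonempty, choosing the times $0,2,1$ in steps 2–4 gives $K=\{1\}$. Otherwise, the argument of $\Diamond_3^c$ has at most one element. Then $K\subseteq E$ after step 3, and $K=\emptyset$ after step 4. Finally, append $K:=\Diamond^\pm K$ to the program. The original program accepts iff the new one can reach its final state with $0\in K$.

We now use the registers, the $S_p$, the name $J$, a name $U$, and names $[e]_\delta$ as *roles*. As before, $H$ belongs to the final state. The TBox contains $\Diamond^\pm U\sqsubseteq U$ and, for each instruction $\delta$ from $p$ to $p'$,

$$
\begin{gathered}
\top\sqsubseteq\exists n_\delta.\top,\qquad\Diamond^\pm n_\delta\sqsubseteq r_\delta,\qquad U\circ r_\delta\sqsubseteq U,\qquad S_p\circ r_\delta\sqsubseteq S_{p'},\qquad J\circ r_\delta\sqsubseteq J,\\
U\circ n_\delta\sqsubseteq[N]_\delta,\qquad X\circ r_\delta\sqsubseteq[X]_\delta,\qquad X\circ n_\delta\sqsubseteq[X\cap N]_\delta,\qquad [e_X]_\delta\sqsubseteq X,\\
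[e]_\delta\sqsubseteq[e\cup e']_\delta,\qquad[e']_\delta\sqsubseteq[e\cup e']_\delta,\qquad\Diamond[e]_\delta\sqsubseteq[\Diamond e]_\delta.
\end{gathered}
$$

It also contains $\Diamond^\pm[e]_\delta\sqsubseteq J$ for each negative test $e=\emptyset$ of $\delta$. The ABox consists of $U(a,a,0)$, $S_{p_0}(a,a,0)$, and all $X(a,a,t)$ with $t\in\nu(X)$.

Use the domain from Lemma 5. Let $d(\delta,j)$ be an $n_\delta$-successor of $d$ at time $j$ and an $r_\delta$-successor at all times, and interpret the other roles minimally. This model is canonical as before. It is minimal because each element has exactly one $n_\delta$-successor at each time.

All roles other than the $n_\delta$ and $r_\delta$ contain only pairs $(a,d)$, and $U$ contains all these pairs at all times. The role $[e]_\delta$ contains $(a,d)$ only if the last instruction of $d$ is $\delta$. The induction from Lemma 5 now applies with $X(a,d)$ in place of $X(d)$. Hence $q_1(a)$ holds at time 0 iff the original program accepts.

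For the last claim, read each role $X$ that starts only at $a$ as a concept, and each $X\circ s\sqsubseteq Y$ as $\exists s^-.X\sqsubseteq Y$. The same tree is a canonical model of the resulting $\mathcal L(\Diamond^\pm,\{\Diamond^\pm,\Diamond^c_3\})$ KB. A CQ is translated by replacing each atom $X(x,y)$ with $X(y)$ and substituting $a$ for $x$ throughout. Thus Lemma 3 applies. ∎

## 5 A Matching Upper Bound for Rigid Roles

Let $\mathcal K=(\mathcal T,\mathcal A)$ be a consistent $\mathcal L(\Diamond^\pm,\{\Diamond^\pm\})$ KB. We treat $\bot$ as an ordinary concept name. It stays empty in a canonical model because $\mathcal K$ is consistent.

### 5.1 The Minimal Canonical Model

A *type* maps each time point to a set of concept names, always including $\top$. An *edge type* maps each time point to a set of roles. The closure $\mathrm{cl}(\tau)$ of a type consists of all facts that hold, in every model of $\mathcal T$, for every element that has the facts in $\tau$. Edge types are closed likewise under the role inclusions.

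For set-valued functions $\alpha,\alpha'$ on $\mathbb Z$ and a map $g:\mathbb Z\to\mathbb Z$, we write $\alpha\to_g\alpha'$ if $\alpha(t)\subseteq\alpha'(g(t))$ for all $t$. If $g$ is the identity, we write $\alpha\subseteq\alpha'$.

**Lemma 12.** *For types and for edge types, $\alpha\to_g\alpha'$ implies $\mathrm{cl}(\alpha)\to_g\mathrm{cl}(\alpha')$.*

*Proof.* If $(\mathcal I_t)_t$ satisfies an inclusion, so does $(\mathcal I_{g(t)})_t$. Indeed, diamond-free inclusions concern single snapshots, and $\Diamond^\pm X\sqsubseteq Y$ says that $Y$ holds always if $X$ holds at some time. An element or pair with $\alpha'$ in the first interpretation has $\alpha$ in the second, and hence has $\mathrm{cl}(\alpha)$ there. ∎

The *view* of $e$ from $d$ maps $t$ to the roles from $d$ to $e$ and the concept names of $e$ at time $t$. A *demand* of a type $\tau$ is a triple $x=(\rho,B,j)$ such that $A\sqsubseteq\exists\rho.B\in\mathcal T$ for some $A\in\tau(j)$. Its *candidate* $c_\tau(x)$ is the view that consists of

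- the closure $\eta$ of the single fact "$\rho$ at $j$", and
- the closure of "$B$ at $j$" together with all facts "$B'$ at $t$" for which there is $\exists\rho'.A'\sqsubseteq B'\in\mathcal T$ with $(\rho')^-\in\eta(t)$ and $A'\in\tau(t)$.

In any model of $\mathcal T$, an element with $\tau$ has a witness for $x$, and the view of this witness contains $c_\tau(x)$. Put $g(x)=(\rho,B,g(j))$. By Lemma 12,

$$\tau\to_g\tau'\quad\text{implies that }g(x)\text{ is a demand of }\tau'\text{ and }c_\tau(x)\to_g c_{\tau'}(g(x)).\tag{8}$$

Suppose that $\tau(j)=\tau(l)$ and $c_\tau(\rho,B,j)\subseteq c_\tau(\rho,B,l)$. By (8), the transposition of $j$ and $l$ exchanges the two candidates, so they are equal. A strictly increasing chain therefore has at most one candidate for each triple $(\rho,B,\tau(j))$. In particular, every candidate is contained in a maximal one.

We construct an interpretation $\mathfrak I_{\mathcal K}$ in two steps.

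1. Give the individuals the least closed types and edge types that contain the ABox and satisfy all inclusions $\exists\rho.A\sqsubseteq B$ between individuals. Edge types of opposite pairs are kept inverse to each other.
2. For each element $d$, consider the maximal candidates of its type. Discard those contained in the view of an individual, if $d$ is named, or in the view of its parent, if $d$ is anonymous. For each remaining candidate, add one child with exactly this view, and continue with the children.

**Lemma 13.** *$\mathfrak I_{\mathcal K}$ is a minimal canonical model of $\mathcal K$.*

*Proof.* Inclusions without existential restrictions hold because all types and edge types are closed. Every demand is met, since its candidate lies in a maximal one, which lies in the view of a neighbor.

Consider $\exists\rho.A\sqsubseteq B$ at an element $d$ with witness $e$. If both are named, it holds by Step 1. If $e$ is the parent of $d$, it holds by the definition of candidates. If $e$ is a child of $d$, then in every model each element with the type of $d$ has a neighbor whose view contains that of $e$. The required fact is thus entailed by the type of $d$, which is closed.

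The facts of Step 1 hold in every model of $\mathcal K$. Mapping each child to a witness for its demand extends the identity on the individuals to a homomorphism.

Finally, let an endomorphism fix $d$. It maps each child $e$ of $d$ to a neighbor whose view contains that of $e$. By Step 2 this neighbor is a child of $d$, and by maximality it is $e$. By induction, the endomorphism is the identity. ∎

### 5.2 Bounding the Depth of Matches

Fix an NCQ and a time $i$. We ignore names outside the TBox and the query, since they do not affect candidates. The *profile* of an anonymous element maps $t$ to the disjoint union of its type at $t$, its view of its parent at $t$, and a flag that is present iff $t=i$. The set $\Gamma$ of possible values has exponential size in the TBox and the query. By Lemma 12, applied to permutations, each profile is constant outside a finite set.

From now on, a profile is any function $\pi:\mathbb Z\to\Gamma$ that is constant outside a finite set and flagged exactly at $i$. Step 2 defines the children of any profile, and hence a tree of profiles. The *label* of $\pi$ is $\pi(i)$. The labels determine the snapshot of this tree at time $i$.

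We compare profiles in two ways.

- $\pi\preceq\pi'$ if there are maps $g,f$ with $\pi\to_g\pi'\to_f\pi$ and $f\circ g=\mathrm{id}$.
- $\pi\approx_k\pi'$ if each value in $\Gamma$ is taken equally often by both profiles, or at least $k$ times by both.

Because of the flag, either relation, with $k\ge1$, implies that the labels are equal. Although Step 2 discards candidates and is therefore not monotone, it respects both relations.

**Lemma 14.** *(a) If $\pi\preceq\pi'$, then each child of $\pi$ is $\preceq$ some child of $\pi'$. (b) If $\pi\approx_{k+1}\pi'$ and $k\ge2$, then each child of $\pi$ is $\approx_k$ some child of $\pi'$.*

*Proof.* Write $c,c'$ for the candidates of $\pi,\pi'$, and $v,v'$ for their views of their parents. Let the demand $x=(\rho,B,j)$ yield a child of $\pi$.

(a) Choose a maximal candidate $c'(y)$ that contains $c'(g(x))$. By (8),

$$c(x)\to_g c'(y)\to_f c(f(y)).$$

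Thus $c(x)\subseteq c(f(y))$, and equality holds because $c(x)$ is maximal. If $c'(y)\subseteq v'$, then $c(x)\to_g v'\to_f v$, so $c(x)\subseteq v$ and $c(x)$ would have been discarded. Hence $y$ yields a child of $\pi'$, and the same maps $g,f$ relate the two children.

(b) Let $\pi[j,l]$ be $\pi$ with two additional marks, one at $j$ and one at $l$. Suppose that $\pi[j,l]$ and $\pi'[j',l']$ have the same range, and that they take the same value at $t$ and $t'$, respectively. Then there are value-preserving maps in both directions that send $t$ to $t'$ and back. They necessarily match $j$ with $j'$ and $l$ with $l'$. By (8), corresponding candidates for demands at the marked points have the same value at $t$ and $t'$. Consequently, each inclusion between these candidates and the parent's view holds for $\pi$ iff it holds for $\pi'$.

Choose $j'$ with $\pi'(j')=\pi(j)$. Since $\pi\approx_3\pi'$, for every $l'$ there is an $l$ such that $\pi[j,l]$ and $\pi'[j',l']$ have the same range. Hence $c'(\rho,B,j')$ is maximal and not contained in $v'$, so it yields a child. The two children arise from $\pi[j,j]$ and $\pi'[j',j']$ by the same map on values. The multiplicities of values in these two functions agree up to $k$, and merging values preserves this. ∎

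We use the following length bound for Dickson's lemma (Figueira et al. 2011; Schmitz 2016, Section 3.2). Let $Q$ be finite, and let $(s_0,\mathbf v_0),(s_1,\mathbf v_1),\dots$ be a sequence in $Q\times\mathbb N^d$ in which the entries of $\mathbf v_n$ are at most $n+n_0$. If there are no $n<n'$ with $s_n=s_{n'}$ and $\mathbf v_n\le\mathbf v_{n'}$, then its length is at most $F_\omega(p(|Q|+d+n_0))$, for a fixed primitive recursive $p$.

**Lemma 15.** *Let $\psi$ be a connected Boolean NCQ without individuals. There is a bound $b$, Ackermannian in $|\mathcal T|+|\psi|$, such that whenever $\psi$ has a match at time $i$ in the tree of a profile, it has one within depth $b$.*

*Proof.* Let $\psi$ have $m$ variables, and let $U_k$ be the set of profiles whose trees contain a match within depth $k$. A map between trees that preserves labels and the child relation preserves matches. For negated role atoms, this holds because they are guarded, and so are evaluated on a single node or on a parent and its child. By Lemma 14, $U_k$ is upward closed under $\preceq$ and invariant under $\approx_{k+2}$.

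A match either contains the root or lies in the subtree of one child. For $k\ge m$, we thus have $\pi\in U_{k+1}$ iff $\pi\in U_m$ or $\pi$ has a child in $U_k$. Hence $U_m\subseteq U_{m+1}\subseteq\cdots$ is constant from its first equality on.

For each strict step, choose $\pi_k\in U_k\setminus U_{k-1}$. Exactly one value of $\pi_k$ occurs infinitely often. By invariance, we can assume that every other value occurs at most $k+2$ times. Encode $\pi_k$ by its range, its infinitely repeated value, and the vector of the remaining multiplicities.

Suppose that, for some $k<l$, the first two components agree and the vector of $\pi_k$ is at most that of $\pi_l$. Then there is a value-preserving injection from $\pi_k$ to $\pi_l$ with a value-preserving left inverse. So $\pi_k\preceq\pi_l$, and $\pi_l\in U_k\subseteq U_{l-1}$, a contradiction. The length bound therefore limits the number of strict steps, with $|Q|\le|\Gamma|2^{|\Gamma|}$, $d=|\Gamma|$, and $n_0=m+3$. ∎

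**Theorem 16.** *Every consistent $\mathcal L(\Diamond^\pm,\{\Diamond^\pm\})$ KB has a minimal canonical model. Answering MTNCQs over such KBs under minimal-world semantics is Ackermann-complete, and P-complete in data complexity.*

*Proof.* Existence is Lemma 13. The lower bounds follow from Lemma 6 and from P-hardness of instance checking in $\mathcal{EL}$ in data complexity (Calvanese et al. 2013).

First consider an NCQ with $m$ variables at time $i$, with the answer tuple substituted. Its connected components can be matched independently. A match of a component that involves an individual stays within depth $m$. Every other match lies in the tree of an anonymous element of depth 1, where Lemma 15 applies. We can therefore cut $\mathfrak I_{\mathcal K}$ at an Ackermannian depth $b'$ that does not depend on $\mathcal A$.

Next we make the branching finite. At an anonymous element with profile $\pi$, demands $(\rho,B,j)$ and $(\rho,B,l)$ with $\pi(j)=\pi(l)$ are exchanged by a transposition that fixes $i$. Their subtrees are isomorphic at time $i$, so keeping one of them preserves the existence of matches. This leaves at most $|\mathcal T||\Gamma|$ children. Likewise, at individuals we need only the demands at $\mathrm{tem}(\mathcal A)\cup\{i\}$ and at one further time point.

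To compute this finite structure, store each function as a finite table with a default value. By Lemma 12, applied in both directions, $\mathrm{cl}(\tau)(t)$ depends only on $\tau(t)$ and the range of $\tau$. It can be computed by Lemma 3 from an ABox that lists each member of the range once. Closures of types are thus given by a table independent of $\mathcal A$, and Step 1 is a polynomial saturation. By symmetry, maximality of a candidate need only be checked against demands at its own time point, at the listed time points, and at one further point. Building the structure and evaluating the NCQ takes time elementary in $b'$ and the input size. For a fixed TBox and query, it takes polynomial time.

Now consider an MTNCQ. Permutations of $\mathbb Z$ that fix $\mathrm{tem}(\mathcal A)$ pointwise permute the models of $\mathcal K$. By uniqueness of the minimal canonical model, its snapshots outside $\mathrm{tem}(\mathcal A)$ are isomorphic. Hence $|\mathrm{tem}(\mathcal A)|+1$ evaluations determine the times at which an NCQ holds, as a list of intervals.

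We evaluate the remaining operators bottom-up on such lists, as in Maler and Nickovic (2004). For $\phi\,\mathcal U_I\psi$, each pair of maximal intervals of $\phi$ and $\psi$ contributes at most one interval, and the intervals of $\psi$ are added if $0\in I$. The case of $\mathcal S_I$ is symmetric. Each operator takes polynomial time in the size of its arguments, which gives both upper bounds. ∎

Since this algorithm is elementary in the depth bound, Lemma 6 implies that the bound in Lemma 15 cannot be primitive recursive. In atemporal $\mathcal{ELH}_\bot$, by contrast, Borgwardt et al. (2021) need only polynomial rewriting depth for non-rooted NCQs.

## 6 Related Work

The semantics, the query language, and the convex diamonds are due to Borgwardt and Forkel (2019) and Borgwardt et al. (2019, 2021). Ellmauthaler et al. (2022) study negation over core models of existential rules. Oudshoorn et al. (2025) show for Horn-$\mathcal{ALCHIQ}$ that minimizing successors locally gives a unique universal core model. Section 5.1 follows the idea of these local constructions. The difference is that our types range over an infinite timeline, so there are infinitely many of them.

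Query answering with stable negation is decidable for guarded existential rules (Gottlob et al. 2021). The closest precedent for our lower bounds that we know is its undecidability for sticky rules (Alviano and Pieris 2015), which uses negation inside the rules. Our TBoxes are positive, and negation occurs once, in the query. Under certain-answer semantics, safe negation is undecidable already for $\textit{DL-Lite}_{core}$ (Marcinkowski and Ostropolski-Nalewaja 2026). That result quantifies over all models, a semantics under which $q_0$ is decidable by Lemma 3.

Temporal $\mathcal{EL}$ with rigid roles is known to be undecidable with diamonds on both sides of inclusions (Artale et al. 2007). It is also undecidable with next and previous operators, as shown by Bourgaux et al. (2025) in answer to a question of Gutiérrez-Basulto et al. (2016). In those logics, positive reasoning is already undecidable.

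We borrow the representation of counters by sets of values, and the use of well-quasi-orders, from work on one-register automata over data words (Demri and Lazić 2009; Figueira 2012). Lemma 15 adapts the backward analysis of lossy counter machines (see Schmitz 2016). Ruling out losses by a final size check, as in Lemma 8, is also familiar from that area (Schnoebelen 2010).

## 7 Conclusion

Minimal-world semantics cannot support both inverse and persistent roles at primitive recursive cost. With rigidity alone, query answering is Ackermann-complete, although its data complexity stays polynomial. With any other nontrivial diamond, one fixed ontology-mediated query is undecidable. Role chains with convex and rigid roles have the same effect, even for a rooted query.

All our lower bounds pass sets of time points to anonymous descendants through inverse roles or chains. They do not apply to $\mathcal{ELH}_\bot$ with temporal roles alone. We have also not classified rooted queries with inverse roles, or role chains that obey the regularity conditions of OWL 2, which the TBox of Theorem 11 does not.
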